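\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\spr}{\operatorname{sp}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf The Exact Growth Threshold for Intercommunication Intervals\\
in Anonymous Linear Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ anonymous agents that broadcast over time-varying directed graphs and know their out-degrees. The graphs have a strongly connected union over consecutive blocks of lengths $b_1,b_2,\ldots$. We prove that some deterministic protocol, linear in the initial values, reaches average consensus on all such graph sequences if and only if $\sum_k 1/b_k=\infty$ or $n$ is prime. Necessity holds with unlimited memory and message size. Sufficiency comes from a form of push-sum that chooses the weight of a message after the message has been sent.
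\end{abstract}

\section{Introduction}

In the average consensus problem, each agent of a network starts with a number, and all agents must learn the mean of these numbers through local broadcasts. When links are directed and change with time, the standard solution is push-sum \cite{kempe,benezit}. It needs no identifiers, it is linear in the initial values, and it asks each agent to know only its current out-degree. For these reasons it is a common building block in distributed optimization \cite{NO}.

The usual analysis assumes that the graphs have a strongly connected union over blocks of a fixed length $B$, and gives a convergence time that is exponential in $B$ \cite{NO}. With bidirectional links, consensus iterations need no bound on the block lengths, but with directed links they can fail without one \cite{moreau,blondel}. Lorenz \cite{lorenz} showed that ordinary consensus tolerates slowly growing blocks. Olshevsky, Paschalidis and Spiridonoff \cite{OPS} proved that push-sum converges when the $k$th block has length $b_k\le c\ln k$ for a small $c=c(n)$, and they left the improvement of such bounds to future work. Related estimates for random graphs appear in \cite{rezaeinia}.

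This raises the question of how fast the blocks may grow if the algorithm is ours to design. A counterexample to one iteration does not answer it. Another protocol could use memory, negative weights, surplus variables \cite{cai}, or coefficients adapted to what it has learned about the graphs. Lower bounds for whole classes of averaging algorithms, such as \cite{OT}, are also of little help here, since that bound concerns memoryless rules on a fixed graph.

We answer the question for all deterministic anonymous protocols that are linear in the initial values. Such a protocol exists for $n$ agents and block lengths $b_1,b_2,\ldots$ if and only if
\[
\sum_{k=1}^\infty \frac1{b_k}=\infty\qquad\text{or}\qquad n\text{ is prime.}
\]
Thus $b_k=k$ can be tolerated for every $n$. This means intervals of order $\sqrt t$ at time $t$, in place of $\ln t$. On the other hand, $b_k=\lceil k^{1+\epsilon}\rceil$ defeats every linear protocol on four agents, even if they are only asked to agree. For fixed composite $n$ and blocks of constant length $B\ge2$, we also show that the optimal time to reach a small accuracy $\epsilon$ is $\Theta(B^2\ln(1/\epsilon))$.

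Two algorithms give the positive results. The first sends two numbers and at most $n$ time stamps per message. It uses a common clock, the block lengths and an upper bound on $n$. The second needs none of this knowledge. In exchange, its messages carry a growing amount of control information, and for composite $n$ our guarantee requires nondecreasing block lengths. In both algorithms, agents keep a log of received messages.

Both anonymity and linearity are needed for the negative result. Agents with identifiers can flood their values. Anonymous agents that forward all values and test them for equality can use history trees \cite{DV,viglietta,DV26}, and obtain the average after $O(n)$ blocks of any length. The running-sum algorithms of \cite{vaidya,OPS} belong to a different model, in which the underlying graph is fixed and receivers recognize senders. Out-degree information cannot simply be dropped from our model \cite{HT}.

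Section \ref{sec:form} defines the class of protocols. Sections \ref{sec:def} and \ref{sec:async} present and analyze the two algorithms. Section \ref{sec:main} proves the matching impossibility results, and Section \ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

\subsection{Notations and Definitions}

There are $n\ge2$ agents, also called nodes. At step $t=0,1,\ldots$ they communicate over a simple directed graph $\mathcal G^t$. We omit self-loops, since nodes remember their own states. Node $i$ has out-degree $d_i^t$ and in-neighbor set $N_i^{-,t}$. It sends the same message to all its out-neighbors, who receive it within the step.

The graph of a nonnegative matrix $\mathbf P$ has an edge from $j$ to $i$ when $P_{ij}>0$. We call $\mathbf P$ \emph{irreducible} if this graph is strongly connected, which is always the case for a $1\times1$ matrix. Replacing the entries of $\mathbf P$ below $g$ by zero gives $[\mathbf P]_g$. The initial values form the vector $\mathbf x^0$, with mean $\bar x$ and spread $\spr(\mathbf x^0)=\max_i x_i^0-\min_i x_i^0$.

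For a sequence $b=(b_1,b_2,\ldots)$ of positive integers, let
\[
\mu_K=\sum_{k=1}^K b_k,\qquad H_K=\sum_{k=1}^K\frac1{b_k},\qquad \mu_0=H_0=0 .
\]
\emph{Block} $k$ consists of the steps $\mu_{k-1}\le t<\mu_k$. We use the connectivity condition of \cite{OPS}.

\begin{assumption}\label{as}
The graph sequence is \emph{$b$-connected}: for every $k$, the union of the graphs in block $k$ is strongly connected.
\end{assumption}

In every block, some edge leaves each nonempty proper set of nodes. So a piece of information that one node holds at the end of a block, and that all nodes forward, reaches everyone within the next $n-1$ blocks. We refer to this as \emph{flooding}.

\subsection{Problem Formulation}

Everything that an anonymous node can learn about the graphs is recorded in its \emph{history}. This is defined by $h_i(0)=\emptyset$ and
\[
h_i(t+1)=\Big(h_i(t),\ d_i^t,\ \text{the multiset of pairs }(h_j(t),d_j^t),\ j\in N_i^{-,t}\Big).
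\]
In a \emph{linear protocol}, node $i$ keeps a data vector $\xi_i(t)$, with $\xi_i(0)=x_i^0$, and an estimate $\hat x_i(t)$. They obey
\begin{equation}\label{eq:lin}
\begin{aligned}
\xi_i(t+1)&=\mathbf A[h_i(t+1)]\,\xi_i(t)+\sum_{j\in N_i^{-,t}}\mathbf B[h_i(t+1),h_j(t),d_j^t]\,\xi_j(t),\\
\hat x_i(t)&=\mathbf C[h_i(t)]\,\xi_i(t).
\end{aligned}
\end{equation}
The dimension of $\xi_i(t)$ is any finite function of $h_i(t)$. The real matrices $\mathbf A,\mathbf B,\mathbf C$ are arbitrary functions of their arguments, the same at all nodes, and they may be designed for a particular $n$ and $b$. We assume no bound, sign condition or conservation law. Any auxiliary variable computed without using $\mathbf x^0$ is a function of the history, so it may enter the coefficients in any way. The step counter and the denominators of push-sum are examples.

A protocol \emph{averages} on a graph sequence if $\hat x_i(t)\to\bar x$ for all $i$ and all $\mathbf x^0$. It \emph{reaches consensus} if $\hat x_i(t)-\hat x_j(t)\to0$ for all $i,j$ and $\mathbf x^0$, and if $\hat x_i(t)\to1$ when $\mathbf x^0=\mathbf 1$. We want to find the pairs $(n,b)$ for which a linear protocol can do either on every $b$-connected sequence.

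\section{Deferred Push-Sum}\label{sec:def}

In push-sum, a node that broadcasts for a long time without receiving loses almost all of its mass. Sending only a fraction of order $1/b_k$ per step prevents this. But then a node that is fed through a chain of rare links receives very little. The rare broadcasts should get a large weight, and the sender cannot tell in advance which ones they are. We therefore choose the weights afterwards.

Each broadcast belongs to a \emph{round} $r\ge1$. A round-$r$ broadcast of node $j$ carries the pair $(x_j^{r-1},y_j^{r-1})$ and is later given a positive weight. For $i\ne j$, let $P^r_{ij}$ be the total weight of the round-$r$ broadcasts of $j$ that $i$ receives. Choose $P^r_{jj}$ so that column $j$ sums to one. Starting from $\mathbf x^1=\mathbf x^0$ and $\mathbf y^1=\mathbf y^0=\mathbf 1$, the nodes compute
\begin{equation}\label{eq:rec}
\mathbf x^{r+1}=\tfrac12\big(\mathbf x^r+\mathbf P^r\mathbf x^{r-1}\big),\qquad
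\mathbf y^{r+1}=\tfrac12\big(\mathbf y^r+\mathbf P^r\mathbf y^{r-1}\big),\qquad
z_i^r=\frac{x_i^r}{y_i^r}.
\end{equation}
The pair $(\mathbf x^{r+1},\mathbf y^{r+1})$ is first broadcast in round $r+2$. This leaves round $r+1$ for agreeing on the weights of round $r$. By induction,
\begin{equation}\label{eq:sum}
\sum_i x_i^r=n\bar x,\qquad \sum_i y_i^r=n\qquad\text{for all }r.
\end{equation}

In this section the nodes know $t$, $b$ and an integer $N\ge n$. Round $r$ consists of blocks $(r-1)N+1,\ldots,rN$. Each node nominates one step $t_i^r$ of the round, and we write $T^r=\{t_1^r,\ldots,t_n^r\}$. Every broadcast made at a step $t$ of block $k$ and round $r$ gets the weight
\begin{equation}\label{eq:w1}
\gamma_t=\frac1{4N^2}\Big(\frac1{b_k}+\mathbf 1\{t\in T^r\}\Big).
\end{equation}

\begin{algorithm}[ht]
\caption{Deferred Push-Sum (node $i$, round $r$)}\label{alg1}
\begin{algorithmic}[1]
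\STATE At each step, broadcast $(x_i^{r-1},y_i^{r-1})$ and, if $r\ge2$, the elements of $T^{r-1}$ learned so far.
\STATE At each step, log $d_i^t$ and the sums of the $x$-values and of the $y$-values received.
\STATE At the end of the round, let $t_i^r$ be the first step at which the largest $y$-value received in this round arrived.
\STATE If $r\ge2$, compute the weights \eqref{eq:w1} of round $r-1$, and then $(x_i^r,y_i^r)$ from \eqref{eq:rec}.
\STATE Set the estimate, which is initially $x_i^0$, to $z_i^r$.
\end{algorithmic}
\end{algorithm}

By flooding, all nodes know $T^{r-1}$ when they execute line 4. The $y$-values and the sets $T^r$ do not depend on $\mathbf x^0$, so this is a linear protocol. Only the logs of the last two rounds are needed.

\begin{proposition}\label{prop1}
Let $n\le N$, and put $\delta=(8N^2)^{1-N}$, $C_N=\sqrt{N/\delta}$ and $c_N=\delta/(192N^6)$. On every $b$-connected sequence, Algorithm \ref{alg1} satisfies
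\[
|\hat x_i(t)-\bar x|\le C_N\,e^{-c_NH_K}\spr(\mathbf x^0)\qquad\text{for all }i,\ K\text{ and }t\ge\mu_K .
\]
In particular, it averages if $\sum_k1/b_k=\infty$.
\end{proposition}

The proof uses two lemmas, which will serve for the second algorithm as well. Both concern \eqref{eq:rec} with arbitrary column stochastic matrices $\mathbf P^r$ whose diagonal entries are at least $1/2$.

\begin{lemma}\label{lem:y}
Let $0<\eta\le1/2$. Suppose that for every $r\ge1$ and every nonempty proper set of the form $S=\{j: y_j^{r-1}\ge\theta\}$, there are $i\notin S$ and $j\in S$ with $P^r_{ij}\ge\eta$. Then $y_i^r\ge(\eta/2)^{n-1}$ for all $i$ and $r$.
\end{lemma}

\begin{proof}
Let $y_{(l)}^r$ be the $l$th largest entry of $\mathbf y^r$. Fix $l<n$ and take $\theta=y_{(l)}^{r-1}$, so that $|S|\ge l$. Every $j\in S$ has $y_j^{r+1}\ge\theta/4\ge\eta\theta/2$. If $|S|=l$, the hypothesis gives one more node with $y_i^{r+1}\ge\eta\theta/2$. Hence $y_{(l+1)}^{r+1}\ge(\eta/2)\,y_{(l)}^{r-1}$. We have $y_{(1)}^r\ge1$ by \eqref{eq:sum}, and $\mathbf y^0=\mathbf y^1=\mathbf 1$. Induction on $l$ now gives $y_{(l)}^r\ge(\eta/2)^{l-1}$ for all $r$.
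\end{proof}

We measure progress by a weighted variance, as in \cite{pang}. Define
\[
Q^r=\sum_i y_i^r(z_i^r-\bar x)^2,\qquad V^r=Q^r+\tfrac12Q^{r-1}.
\]
The next proof adapts the cut argument of \cite{NOOT}.

\begin{lemma}\label{lem:V}
Suppose $y_i^r\ge\delta>0$ for all $i$ and $r$. Then $V^r$ is nonincreasing. Let $1\le r\le r'$ and $0<g\le1/2$. If the graphs of $[\mathbf P^r]_g,\ldots,[\mathbf P^{r'}]_g$ have a strongly connected union, and $\mathbf P^s=[\mathbf P^s]_g$ for $r\le s<r'$, then
\[
V^{r'+1}\le\Big(1-\frac{\delta g}{24n^3}\Big)V^r .
\]
\end{lemma}

\begin{proof}
The number $z_i^{s+1}$ is the weighted mean of $z_i^s$, with weight $y_i^s/2$, and of the numbers $z_j^{s-1}$, with weights $P^s_{ij}y_j^{s-1}/2$. These weights sum to $y_i^{s+1}$. Decompose the second moment about $\bar x$ at each node and sum over $i$. Since the columns of $\mathbf P^s$ sum to one, we get
\[
V^s-V^{s+1}=\frac12\sum_i\Big[y_i^s(z_i^s-z_i^{s+1})^2+\sum_jP^s_{ij}y_j^{s-1}(z_j^{s-1}-z_i^{s+1})^2\Big].
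\]
Consequently, for all $i$ and $j$, including $i=j$,
\begin{equation}\label{eq:diss}
V^s-V^{s+1}\ge\frac{\delta P^s_{ij}}4\,(z_i^s-z_j^{s-1})^2 .
\end{equation}

Let $\rho$ be the spread of the $2n$ numbers $z_i^r,z_i^{r-1}$. By \eqref{eq:sum}, $\bar x$ lies in their convex hull and $V^r\le\frac32n\rho^2$. We may assume $\rho>0$. Then a gap of width at least $\rho/(2n)$ splits these numbers into two nonempty groups.

If some node $i$ has one number on each side of the gap, use \eqref{eq:diss} with $s=r$ and $j=i$. Otherwise the gap splits the nodes into two nonempty sets. Let $s\in[r,r']$ be the first round in which an entry $P^s_{ij}\ge g$ joins the two sets. No positive entry joins them in rounds $r,\ldots,s-1$. So $z_i^s$ and $z_j^{s-1}$ are still on opposite sides of the gap, and we use \eqref{eq:diss} for this entry. In both cases
\[
V^r-V^{r'+1}\ge\frac{\delta g\rho^2}{16n^2}\ge\frac{\delta g}{24n^3}V^r .\qedhere
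\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
The weights \eqref{eq:w1} of the steps of a round sum to at most $1/(2N)$, and out-degrees are below $N$. Hence $P^r_{jj}\ge1/2$.

Let $S=\{j:y_j^{r-1}\ge\theta\}$ be nonempty and proper. Some node $i\notin S$ hears from $S$ in round $r$. The largest $y$-value that $i$ receives therefore comes from some $j\in S$, at the step $t_i^r\in T^r$. Thus $P^r_{ij}\ge1/(4N^2)$, and Lemma \ref{lem:y} shows that all $y$-values are at least $\delta$.

Apply Lemma \ref{lem:V} with $r'=r$ and $g=1/(4N^2b_k)$, where $k$ is a shortest block of round $r$. Then $g\ge(H_{rN}-H_{(r-1)N})/(4N^3)$. Multiplying over rounds gives
\[
V^r\le e^{-2c_NH_{(r-1)N}}V^1,\qquad
V^1=\tfrac32\sum_i(x_i^0-\bar x)^2\le\tfrac38N\spr(\mathbf x^0)^2 .
\]
At a time $t\ge\mu_K$, the estimate is $z_i^r$ for some $r\ge\max\{1,\lfloor K/N\rfloor\}$, so $H_{(r-1)N}\ge H_K-2N$. The claim follows from $(z_i^r-\bar x)^2\le V^r/\delta$ and $\frac38e^{4Nc_N}\le1$.
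\end{proof}

\section{Asynchronous Deferred Push-Sum}\label{sec:async}

We now remove the clock and all knowledge of $n$ and $b$. An \emph{event} of a node is a step in which it sends or receives, and a \emph{broadcast} is an event with positive out-degree. A node acts only at its events and does not notice the other steps. Under Assumption \ref{as}, every node has an event in every block.

The difficulty is that a node must decide by itself when a round is over. We use views, and balance equations between classes of indistinguishable nodes. Both tools come from the theory of history trees \cite{DV}, \cite[Sections 3.3 and 3.6]{viglietta}. Here the views contain no initial values.

\medskip\noindent\emph{Views and classes.}
The \emph{view} of a node is initially $\emptyset$, and every message carries the sender's view from just before the event. At an event, the view is replaced by the triple consisting of the old view, the out-degree, and the multiset of views received. The \emph{depth} of a view is the number of events its owner has had. A view \emph{contains} itself and all views nested in it.

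Two nodes are in the same \emph{class} if they pass through the same infinite sequence of views, possibly at different times. Let there be $m$ classes, of sizes $\nu_1,\ldots,\nu_m$. Since a view cannot be properly nested in itself, we have the following fact.
\begin{itemize}
\item[(F)] If the view of a node contains a view of the node's own class, then that view is the node's current view or an earlier one.
\end{itemize}

The number of distinct views of depth $s$ is nondecreasing in $s$. Let $s_0$ be the first depth at which it equals $m$. The \emph{guess} of a node is a pair: the largest number of distinct views of a common depth that its view contains, and the least depth at which this number is attained. By flooding, every guess eventually equals $(m,s_0)$, and after that it cannot change. We call this guess \emph{correct}. By (F), a view with the correct guess has depth at least $s_0$, so its class can be read from its predecessor of depth $s_0$.

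\medskip\noindent\emph{Rounds.}
A node restarts from round 1 whenever its guess changes. Its round will be a function of its view, so a node can work out the guess and the round of every view nested in its own. A broadcast belongs to the round of the view that it carries. A node counts only rounds and broadcasts with the same guess as its own.

We describe the rules under the correct guess. A node with a wrong guess applies the same rules and stays in its round if they are undefined. This has no lasting effect, because the node will restart.

Fix a round $r$. Let $D_a$ be the sum of the out-degrees of the round-$r$ broadcasts of a node of class $a$, and let $\mathbf D=\operatorname{diag}(D_a)$. Let $M_{ca}$ be the total number of round-$r$ messages that a node of class $c$ ever receives from class $a$. Once every class has left round $r$, these numbers are finite, and counting messages gives
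\begin{equation}\label{eq:bal}
\nu^{T}(\mathbf M-\mathbf D)=0 .
\end{equation}
A node knows a part $\widehat{\mathbf M}\le\mathbf M$ of these counts. It reads row $c$ from the deepest view of class $c$ that its own view contains. The node finds round $r$
\begin{itemize}
\item \emph{connected} if $\widehat{\mathbf M}$ is irreducible;
\item \emph{complete} if its view properly contains, for every class, a view whose round exceeds $r$ (so that it knows $\mathbf D$), and $(\widehat{\mathbf M}-\mathbf D)\mathbf v=0$ has a strictly positive solution $\mathbf v$.
\end{itemize}

For each pair $(a,c)$ with $M_{ca}>0$, call \emph{critical} the earliest round-$r$ broadcast of class $a$, in order of depth, that class $c$ receives. The designation applies to that broadcast at every node of class $a$. If a node makes $e$ broadcasts in round $r$, then one with out-degree $d$ gets the weight
\begin{equation}\label{eq:w2}
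\gamma=\frac1{4d}\Big(\frac1e+\frac{\mathbf 1\{\text{the broadcast is critical}\}}m\Big).
\end{equation}

\begin{algorithm}[ht]
\caption{Asynchronous Deferred Push-Sum (node $i$ in round $r$, at an event)}\label{alg2}
\begin{algorithmic}[1]
\STATE Send the current view and $(x_i^{r-1},y_i^{r-1})$. Log the messages received and update the view.
\IF{the guess has changed}
\STATE Restart in round 1 with $x_i^1=x_i^0$, $y_i^1=y_i^0=1$ and estimate $x_i^0$.
\ELSIF{round $r$ is found connected, and either $r=1$ or round $r-1$ is found complete}
\STATE If $r\ge2$, compute the weights \eqref{eq:w2} of round $r-1$, and then $(x_i^r,y_i^r)$ from \eqref{eq:rec}.
\STATE Set the estimate to $z_i^r$ and enter round $r+1$.
\ENDIF
\end{algorithmic}
\end{algorithm}

Nodes are initialized as in line 3. Views are functions of histories, so this is a linear protocol. Only one number in each message depends on the initial values.

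\begin{proposition}\label{prop2}
Algorithm \ref{alg2}, which does not depend on $n$ or $b$, averages on every $b$-connected sequence on $n$ nodes in each of the following cases:
\begin{enumerate}
\item[(a)] $b$ is nondecreasing and $\sum_k1/b_k=\infty$;
\item[(b)] $n$ is prime and $b$ is arbitrary.
\end{enumerate}
\end{proposition}

We need three lemmas. From now on, all rounds are rounds under the correct guess. We will use the Perron--Frobenius theorem in the following form. If $\mathbf M$ is irreducible and \eqref{eq:bal} holds with $\nu>0$, then the left null space of $\mathbf M-\mathbf D$ is spanned by $\nu$, and its right null space is spanned by a strictly positive vector.

\begin{lemma}\label{lem:test}
If a node finds round $r$ complete, then $\widehat{\mathbf M}=\mathbf M$, the node has received all of its round-$r$ messages, and it can compute all weights of round $r$.
\end{lemma}

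\begin{proof}
By \eqref{eq:bal}, $\nu^T(\mathbf M-\widehat{\mathbf M})\mathbf v=\nu^T\mathbf D\mathbf v-\nu^T\mathbf D\mathbf v=0$. Both $\nu$ and $\mathbf v$ are strictly positive and $\widehat{\mathbf M}\le\mathbf M$, so $\widehat{\mathbf M}=\mathbf M$. The node's view therefore records every round-$r$ broadcast and reception of every class, and these determine \eqref{eq:w2}. By (F), the receptions recorded for its own class have already taken place at the node itself.
\end{proof}

Hence Algorithm \ref{alg2} carries out \eqref{eq:rec} exactly. We next show that it never stalls.

\begin{lemma}\label{lem:prog}
If some node is in round $r$ or higher at time $\mu_k$, then all nodes are in rounds higher than $r$ at time $\mu_{k+3n}$.
\end{lemma}

\begin{proof}
Suppose first that all nodes are in round $s\ge1$ or higher at the start of a block. We claim that $n$ blocks later they are all in rounds higher than $s$.

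Consider the views held at the end of the first of these blocks. If some node has left round $s$ by then, its view shows that round $s$ is connected. Otherwise all broadcasts of this block belong to round $s$, and by Assumption \ref{as} the views together show that it is connected. If $s\ge2$, they also show that every class has left round $s-1$, and they record all receptions of that round. Its matrix $\mathbf M$ is irreducible, because nodes have left it. So by Perron--Frobenius, a node whose view properly contains all these views finds round $s-1$ complete. By flooding, each node has such a view at its last event in the $n$th block. If it is still in round $s$, it advances. This proves the claim.

Now let a node be in round $r$ or higher at time $\mu_k$. By time $\mu_{k+n-1}$ all guesses are correct. If $r\ge3$, the node has found round $r-2$ complete, so its view contains a view of round at least $r-1$ from every class. By flooding and (F), every node is in round $\max\{1,r-1\}$ or higher at time $\mu_{k+n-1}$. Apply the claim twice.
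\end{proof}

A round that is connected at the level of classes need not be connected at the level of nodes. The next lemma shows that this causes no harm when $n$ is prime. Primality plays a similar symmetry-breaking role in anonymous rings \cite{burns}.

\begin{lemma}\label{lem:prime}
If $\gcd(\nu_1,\ldots,\nu_m)=1$, then in every round the critical broadcasts form a strongly connected graph on the $n$ nodes. If $m=1$, then every node has exactly one event in each round.
\end{lemma}

\begin{proof}
Define $\mathbf M'$ and $\mathbf D'$ like $\mathbf M$ and $\mathbf D$, counting only critical broadcasts. They satisfy \eqref{eq:bal}. The matrix $\mathbf M'$ has the same support as $\mathbf M$, so it is irreducible. Let $\mathbf v>0$ solve $(\mathbf M'-\mathbf D')\mathbf v=0$.

In the graph of critical broadcasts, take a strongly connected component that no edge enters. Let it have $\sigma_a$ nodes of class $a$. All critical messages that it receives are sent from inside it, so $\sigma^T(\mathbf M'-\mathbf D')\le0$ entrywise. The product of this row vector with $\mathbf v$ is zero, so the row vector vanishes. Therefore $\sigma=\theta\nu$ with $0<\theta\le1$. Since $\sigma$ is an integer vector and the $\nu_a$ have no common factor, $\theta=1$. The component is thus the whole network.

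Now let $m=1$. Let $t_i(s)$ be the step at which node $i$ passes from depth $s$ to depth $s+1$. Suppose that some node, while at depth $s'$, receives a view of depth $s\ne s'$. Then all nodes do, so every $i$ has a $j$ with $t_i(s')=t_j(s)$. If $s'>s$, choose $i$ to maximize $t_i(s')$. Then $t_j(s')>t_j(s)=t_i(s')$, a contradiction. If $s'<s$, minimize instead.

So a message sent at the sender's $r$th event is received at the receiver's $r$th event. The guess $(1,0)$ is correct from the start, and every round is found connected. By induction on $r$, a node is in round $r$ at its $r$th event. It then knows all broadcasts and receptions of round $r-1$, and it advances.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
By Lemma \ref{lem:prog}, every node passes through all rounds. A node makes at most $m$ critical broadcasts per round, so \eqref{eq:w2} gives $P^r_{jj}\ge1/2$. The $y$-values are functions of views. Each set $S$ in Lemma \ref{lem:y} is therefore a union of classes. Since $\mathbf M$ is irreducible, some node outside $S$ receives a critical broadcast from $S$, and its weight is at least $1/(4n^2)$. Hence all $y$-values are at least $\delta=(8n^2)^{1-n}$, and it suffices to prove $V^r\to0$.

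Choose $k_0\ge1$ so that all guesses are correct before block $k_0$, and put $k_j=k_0+(3n+1)j$. Let $r_j$ and $r_j'$ be the smallest and the largest round of a broadcast made in block $k_j$. The graphs of $\mathbf P^{r_j},\ldots,\mathbf P^{r_j'}$ have a strongly connected union. By Lemma \ref{lem:prog}, $r_{j+1}>r_j'$.

(a) By Lemma \ref{lem:prog}, the stay of any node in a round $s\le r_j'$ meets at most $3n+1$ blocks, all of index at most $k_j+3n$. So all weights in these rounds are at least
\[
g_j=\frac1{4n(3n+1)\,b_{k_j+3n}} .
\]
Lemma \ref{lem:V} gives $V^{r_{j+1}}\le(1-\delta g_j/(24n^3))V^{r_j}$. Since $b$ is nondecreasing and $\sum_k1/b_k=\infty$, we have $\sum_jg_j=\infty$. Thus $V^r\to0$.

(b) The class sizes sum to the prime $n$, so either their greatest common divisor is 1 or $m=1$. In the first case, Lemma \ref{lem:prime} lets us apply Lemma \ref{lem:V} to every single round with $g=1/(4n^2)$. In the second case, Lemma \ref{lem:prime} gives $e=1$ in \eqref{eq:w2}, and the argument for (a) applies with $g_j=1/(4n)$.
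\end{proof}

\section{Arbitrary Linear Protocols}\label{sec:main}

We can now state the main results. They show that no linear protocol tolerates faster growth than deferred push-sum.

\begin{theorem}\label{thm1}
Let $n\ge2$ and let $b$ be any sequence of positive integers. The following are equivalent.
\begin{enumerate}
\item[(i)] Some linear protocol averages on every $b$-connected sequence on $n$ nodes.
\item[(ii)] Some linear protocol reaches consensus on every $b$-connected sequence on $n$ nodes.
\item[(iii)] Either $n$ is prime or $\sum_k1/b_k=\infty$.
\end{enumerate}
\end{theorem}

Say that a protocol has \emph{accuracy $\epsilon$ at time $t$} if $|\hat x_i(t)-\bar x|\le\epsilon\spr(\mathbf x^0)$ for all $i$, all $\mathbf x^0$ and all $b$-connected sequences on $n$ nodes.

\begin{theorem}\label{thm2}
Let $n$ be composite and $b_1,\ldots,b_K\ge2$. If a linear protocol has accuracy $\epsilon$ at a time $t\le\mu_K$, then
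\[
\epsilon\ge\tfrac12\,9^{-H_K}.
\]
If $b_k=B\ge2$ for all $k$ and $0<\epsilon\le1/18$, then the earliest time at which a linear protocol can have accuracy $\epsilon$ is $\Theta(B^2\ln(1/\epsilon))$, with constants that depend only on $n$.
\end{theorem}

The lower bounds use graph sequences that all produce the same histories, in the manner of Angluin's covering argument \cite{angluin}. This alone is not enough, since the data received do differ between the sequences. The additional step is to write the output on a disconnected sequence as a signed combination of outputs on $b$-connected ones.

Let $n=pq$ with $p,q\ge2$. Name the nodes $(u,l)$, with $1\le u\le q$ and $l\in\mathbb Z_p$. The nodes with a given $l$ form \emph{layer} $l$. Fix $k_0\ge0$ and consider the following family of graph sequences.
\begin{itemize}
\item In a block $k\le k_0$, the first graph is the graph of a permutation of the nodes without fixed points. The other graphs are empty.
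\item A block $k>k_0$ is specified by a subset $J_k$ of its steps. The edges $(u,l)\to(u+1,l)$, for $u<q$, are present at its first step only. At every step $t$ of the block, node $(q,l)$ sends to $(1,l+1)$ if $t\in J_k$, and to $(1,l)$ otherwise.
\end{itemize}
Call a block \emph{admissible} if its permutation is a single $n$-cycle or its set $J_k$ is nonempty. The union of an admissible block contains a cycle through all nodes. So a sequence of admissible blocks is $b$-connected.

Fix a linear protocol. Let $\mathbf x^0$ be 1 on layer 0 and 0 elsewhere. For each sequence in the family, put
\[
F_t=\hat x_{(1,0)}(t)-\hat x_{(1,1)}(t).
\]
We call a function of a set \emph{affine} if it is affine in the indicator vector of the set. If $f$ is affine and $I_1,\ldots,I_s$ are disjoint, then
\begin{equation}\label{eq:aff}
(s-1)f(\emptyset)=f(I_1)+\cdots+f(I_s)-f(I_1\cup\cdots\cup I_s).
\end{equation}

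\begin{lemma}\label{lem:aff}
\begin{enumerate}
\item[(a)] With the other blocks fixed, $F_t$ is affine in the permutation matrix of a block $k\le k_0$, and affine in the set $J_k$ of a block $k>k_0$.
\item[(b)] For the initial vector $\mathbf 1$, the estimate $\omega_t$ of node $(1,0)$ is the same on all sequences of the family. On every sequence of the family with no edge between layer 0 and its complement, $F_t=\omega_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to time $\mu_{k_0}$, all nodes have the same history, whatever the permutations are. After that, by induction, the history and the out-degree of $(u,l)$ depend only on $u$ and $t$. So the matrices in \eqref{eq:lin} do not vary over the family.

Unroll \eqref{eq:lin}. The estimate $\hat x_i(t)$ becomes a sum over sequences of nodes $i_0,\ldots,i_t=i$. Each term is a fixed coefficient, times $x^0_{i_0}$, times the indicators that $i_s\to i_{s+1}$ is an edge of $\mathcal G^s$ for those $s$ with $i_s\ne i_{s+1}$.

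In a block $k\le k_0$, a path can move only once. In a block $k>k_0$, only the edges from nodes $(q,\cdot)$ to nodes $(1,\cdot)$ depend on $J_k$. Their indicators are $\mathbf 1\{s\in J_k\}$ or $1-\mathbf 1\{s\in J_k\}$. A path uses at most one of these edges in the block, because the nodes $(1,\cdot)$ send nothing after its first step. This proves (a).

For the initial vector $\mathbf 1$, induction on \eqref{eq:lin} shows that $\xi_i(t)$ is a function of $h_i(t)$. So $\omega_t$ does not depend on the sequence. If layer 0 is cut off, its data under $\mathbf x^0$ are the same as under $\mathbf 1$, and the data of all other nodes are zero. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $k_0=0$. Accuracy for the initial vector $\mathbf 1$ gives $\omega_t=1$, so $F_t=1$ when all $J_k$ are empty. Accuracy for $\mathbf x^0$ gives $|F_t|\le2\epsilon$ when $J_1,\ldots,J_K$ are all nonempty. Apply \eqref{eq:aff} to each of these $K$ blocks in turn, using the $b_k$ singletons of block $k$. This gives
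\[
1\le2\epsilon\prod_{k=1}^K\frac{b_k+1}{b_k-1}\le2\epsilon\,9^{H_K}.
\]
The last step holds because $s\ln\frac{s+1}{s-1}$ is decreasing for $s\ge2$ and equals $\ln9$ at $s=2$.

For blocks of length $B$, take $K=\lceil t/B\rceil$ and put $L=\ln(1/(2\epsilon))/\ln9\ge1$. Then $K\ge BL$, so $t\ge B^2L-B\ge B^2L/2$. Conversely, Proposition \ref{prop1} with $N=n$ gives accuracy $\epsilon$ at time $B\lceil B\ln(C_n/\epsilon)/c_n\rceil$.
\end{proof}

Theorem \ref{thm1} needs more. A protocol could converge on each sequence without converging uniformly, and even without a uniform bound on its estimates. Some early blocks could also have length one. The next lemma lets us handle both issues.

A \emph{prefix} $\alpha$ is a choice of admissible blocks $1,\ldots,k$, for some $k\ge k_0$. Write $F_t(\alpha)$ for the value of $F_t$ when $\alpha$ is followed by empty sets forever. Call $\alpha$ \emph{live} if $F_t(\alpha)$ does not tend to zero as $t\to\infty$.

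\begin{lemma}\label{lem:live}
Suppose $\omega_t\to1$ and $b_k\ge10$ for all $k>k_0$.
\begin{enumerate}
\item[(a)] There is a live prefix of length $k_0$.
\item[(b)] Let $\alpha$ be a live prefix of length $k-1$. There is a nonempty collection $\mathcal J(\alpha)$ of nonempty subsets of block $k$ such that $(\alpha,J)$ is live for all $J\in\mathcal J(\alpha)$, and
\begin{equation}\label{eq:step}
|F_t(\alpha)|\le\Big(1+\frac8{b_k}\Big)\frac1{|\mathcal J(\alpha)|}\sum_{J\in\mathcal J(\alpha)}|F_t(\alpha,J)|\qquad\text{for all }t.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both layer 0 and its complement have at least two nodes. So for $c=0,1,2$ there is a permutation without fixed points that has exactly $c$ edges leaving layer 0, and for $c=1,2$ it can be taken to be an $n$-cycle. Relabel the nodes uniformly at random inside layer 0 and inside its complement. Let $\Pi_c$ be the expected permutation matrix. Its off-diagonal entries are
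\[
\frac{q-c}{q(q-1)},\qquad\frac c{q(n-q)},\qquad\frac{n-q-c}{(n-q)(n-q-1)}
\]
inside layer 0, between the two parts, and inside the complement, respectively. Hence $\Pi_0=2\Pi_1-\Pi_2$.

Use independent random permutations with $c=0$ in the first $k_0$ blocks, followed by empty sets. By Lemma \ref{lem:aff}(b), the expected value of $F_t$ is $\omega_t$. By Lemma \ref{lem:aff}(a) and the identity for $\Pi_0$, it is also a finite linear combination of the numbers $F_t(\alpha)$, over prefixes $\alpha$ of length $k_0$, with coefficients independent of $t$. Since $\omega_t\to1$, one of these prefixes is live.

(b) Work in the vector space of real sequences modulo those that tend to zero. Let $f(J)$ be the class of $(F_t)_{t\ge0}$ when $\alpha$ is followed by $J$ and then by empty sets. The map $f$ is affine, and $f(\emptyset)\ne0$.

Choose $\lfloor b_k/2\rfloor$ disjoint pairs of steps in block $k$. By \eqref{eq:aff} with $s=2$, each pair has a nonempty subset $I_j$ with $f(I_j)\ne0$. Their union $I$ satisfies
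\[
f(I)-f(\emptyset)=\sum_j\big(f(I_j)-f(\emptyset)\big).
\]
If $f(I)=0$, then some term on the right is nonzero. Discard the corresponding set $I_j$. The union of the remaining sets then has a nonzero value of $f$.

We now have $s\ge\lfloor b_k/2\rfloor-1$ disjoint nonempty sets such that $f$ is nonzero on each of them and on their union. Let $\mathcal J(\alpha)$ consist of these $s+1$ sets. Applying \eqref{eq:aff} to $F_t$ gives \eqref{eq:step} with the factor $(s+1)/(s-1)$. This factor is at most $1+8/b_k$, because $s-1\ge(b_k-5)/2\ge b_k/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Clearly (i) implies (ii). By Propositions \ref{prop1} and \ref{prop2}(b), (iii) implies (i).

Suppose that (ii) holds, that $n$ is composite and that $\sum_k1/b_k<\infty$. Choose $k_0$ so that $b_k\ge10$ for all $k>k_0$. The family contains $b$-connected sequences, so $\omega_t\to1$. Lemma \ref{lem:live} then gives a finitely branching tree of live prefixes with no leaves. Its root has length $k_0$, and the children of $\alpha$ are the prefixes $(\alpha,J)$ with $J\in\mathcal J(\alpha)$.

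Let $X$ be the set of infinite branches of this tree, with the product topology. It is a nonempty compact metrizable space. Each $F_t$ is continuous on $X$, since it depends on finitely many blocks. Every branch is a $b$-connected sequence, so $F_t\to0$ pointwise on $X$. The closed sets
\[
X_R=\Big\{\sup_t|F_t|\le R\Big\},\qquad R=1,2,\ldots,
\]
therefore cover $X$. By the Baire category theorem, one of them has nonempty interior. So there is a vertex $\alpha$ of the tree such that the functions $F_t$ are uniformly bounded on the branches through $\alpha$.

Generate a random branch through $\alpha$ by repeatedly choosing a child uniformly at random. Iterating \eqref{eq:step} until the prefix covers the first $t$ steps gives
\[
|F_t(\alpha)|\le\Lambda\,\mathbb E|F_t|,\qquad\Lambda=\prod_{k>k_0}\Big(1+\frac8{b_k}\Big)<\infty .
\]
By the bounded convergence theorem, $\mathbb E|F_t|\to0$. Hence $F_t(\alpha)\to0$, although $\alpha$ is live. This contradiction shows that (ii) implies (iii).
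\end{proof}

\section{Conclusion}\label{sec:concl}

We determined how fast intercommunication intervals may grow for deterministic anonymous linear averaging with known out-degrees. For composite $n$ the exact condition is $\sum_k1/b_k=\infty$, and for prime $n$ no growth condition is needed. In particular, a linear protocol that works for all network sizes up to some $N\ge4$ exists exactly when the series diverges. The logarithmic growth previously guaranteed for push-sum can thus be replaced by linear growth in $k$, once weights are chosen after transmission.

We did not optimize the dependence of the constants on $n$. Our algorithms store logs that grow with the block lengths, and the asynchronous one sends growing control messages. It remains open whether the threshold can be reached with a fixed number of data variables per node, or with short messages and no clock.

\end{document}
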